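# The Cost of Finding the Clusters in Collaborative Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Huang and Xu state a regret bound of $\tilde O(d(u+\sqrt{mKT}))$ for collaborative cascading bandits with $u$ users, $m$ clusters, dimension $d$, list length $K$ and horizon $T$. The term $ud$ pays for finding the clusters. We determine how far it can be reduced. Our results assume $T\ge\max(u,d)$, a finite catalog and fixed $m$, $K$ and cluster separation. They use no eigenvalue assumption and are tight up to logarithms of the horizon and the catalog size. Every algorithm pays $u+\sqrt{dT}$. Under uniformly random arrivals, algorithms that serve a homogeneous population as one pool must also pay $\min\{T,u^{1/4}\sqrt{dT},ud\}$. For unrestricted algorithms the extra cost is $\min\{T,(ud^2T)^{1/3},u^{2/3}d\}$. If the learner selects the users and serves each one $T/u$ times, the latter cost remains while $T/u$ is a polylogarithmic factor below $d$, and disappears once $T/u$ is a logarithmic factor above $d$. With user selection, a longer horizon can therefore have polynomially smaller total regret.

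## 1 Introduction

A recommendation system shows a short list, and the user reads down it until an item is worth a click. Each user supplies little feedback, so the system groups users with the same taste and learns once for each group. The groups are unknown, and finding them is part of the cost of learning.

We study this cost in the model of Zhu, Huang and Xu [20]. Their algorithm C⁴-TS starts with all users in one group and splits it as evidence accumulates. Their bound charges $\tilde O(ud)$ for this process, assuming that the examined features have a covariance matrix bounded away from singularity in every round. Two features of the algorithm matter here. First, the recommended list depends on the user only through the user's current group. Second, the algorithm selects the user to serve, although no selection rule is specified.

We show that each feature changes the optimal regret by a polynomial factor. Fix $m$, $K$ and the separation of the clusters, let the catalog have polynomial size, and drop the eigenvalue assumption. Under random arrivals, the term $ud$ is unavoidable at long horizons for every algorithm that keeps a homogeneous population in one pool, whatever its exploration rule and splitting test. Concentrating exploration on a panel of users reduces the term to $u+u^{2/3}d$, and no algorithm does better. Selecting the users, with equal service for all, reduces it to $u$ once each user is served somewhat more than $d$ times.

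The hard instances contain a small minority whose preference cancels in the population average. Evidence of this minority comes only from repeated observations of the same user, and it grows quadratically in their number until that number reaches about $d$. Pooling spreads the observations thinly. Random arrivals allow them to be concentrated, but the minority is served badly while the learner waits for the panel to return. Selection removes the wait.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the theorem, and Section 4 gives the proof. Section 5 works through an example and Section 6 concludes.

## 2 Related Work

Cascading bandits were introduced by Kveton et al. [10]. Vial et al. [17] determined their minimax regret without features, up to logarithms, and observed that the hard instances have click probabilities of order $1/K$. We use the same scaling.

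Gentile et al. [6] introduced online clustering by edge deletion, and Li and Zhang [12] extended it to cascades. Both assume diverse random item sets. Li et al. [13] weakened these assumptions by adding uniform exploration, and Banerjee et al. [2] obtained the required exploration from the curvature of the action set. These are upper bounds for particular algorithms. Our first lower bound applies to the pooling design of [6,12,20] with any exploration rule.

Another line of work makes no separation assumption. For $L$ arms without features, Lee et al. [11] obtained regret $\tilde O(\sqrt{m^3(u+L)T})$; see also [14,15]. For linear tasks of fixed rank on the unit ball, Yang et al. [18] obtained $\tilde O((d+\sqrt u)\sqrt T)$. Choosing whom to query is studied in active clustering [19], where the objective is sample complexity, and in self-directed learning [7]. To our knowledge, the three rates below and the separations between them are new.

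Several of our tools come from earlier work. Finding a separating item on a few users and then splitting everyone on that item is an idea of [11]. Products of independent estimates from the same task, and the contrast between short and long tasks, appear in Kong et al. [9]. Hiding a good action among nearly orthogonal vectors is familiar from [4], and cancelling first moments is standard in testing lower bounds [16].

The closest work is [20]. We do not adopt its eigenvalue assumption, for the following reason. If $K<d$ and the optimal set of items is unique, some unit vector is orthogonal to that whole set. A fixed lower bound on the smallest eigenvalue then forces a suboptimal item into the list with constant probability in every round. On a finite catalog this gives linear regret.

## 3 Preliminaries

### 3.1 Problem Settings

There is a known catalog $\mathcal X\subset\mathbb R^d$ of at most $L$ items. User $i\in[u]$ has an unknown vector $\theta_i$, and users with equal vectors form a cluster. There are at most $m$ clusters.

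In round $t$, user $i_t$ receives a list $X_t$ of $K$ distinct items. Item $x$ attracts this user independently with probability $x^T\theta_{i_t}$. The learner sees the position of the first attractive item, if there is one. The expected reward is $r(X,\theta)=1-\prod_{x\in X}(1-x^T\theta)$, and the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_X r(X,\theta_{i_t})-r(X_t,\theta_{i_t})\Big).$$

Under *random arrivals*, the $i_t$ are independent and uniform, and the learner sees $i_t$ before choosing $X_t$. Under *selection*, $u$ divides $T$ and the learner chooses $i_t$, but must serve every user exactly $T/u$ times. Without this quota it could serve a single user throughout.

Under random arrivals, call a round *pooled* if, given the past, the distribution of the list is the same whichever user arrives. An algorithm is a *pooling algorithm* if, on every one-cluster instance, all $T$ rounds are pooled with probability at least $1/2$. Such an algorithm may use past user identities in any way, and it is unrestricted on other instances. Under random arrivals, C⁴-TS is a pooling algorithm for any deletion threshold that keeps a homogeneous population connected with probability at least $1/2$.

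We write $R_{\rm pool}$, $R_{\rm rand}$ and $R_{\rm sel}$ for the smallest worst-case regret of pooling algorithms, of all algorithms under random arrivals, and of all algorithms under selection. The worst case is over instances satisfying the two assumptions below. Algorithms may know $u,m,\gamma,L$ and $T$.

### 3.2 Notations

Put $\ell=\ln L$. The notation $\tilde O$ hides powers of $\ell$ and a polynomial in $m$, $K$ and $1/\gamma$. The notation $\tilde\Omega$ hides only powers of $\ell$ and absolute constants, and $\tilde\Theta$ means that both bounds hold. The pseudoinverse of $A$ is $A^+$, and $C$ is a sufficiently large absolute constant.

**Assumption 1 (Scale).** For all items and users, $\|x\|_2\le1$, $\|\theta_i\|_2\le1$ and $x^T\theta_i\ge0$.

**Assumption 2 (Separation).** If $\theta_i\ne\theta_j$, then $|x^T(\theta_i-\theta_j)|\ge\gamma$ for some $x\in\mathcal X$.

Assumption 2 implies the Euclidean separation $\|\theta_i-\theta_j\|_2\ge\gamma$ of [20].

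### 3.3 Panel Splitting

All three upper bounds use one algorithm with different parameters. It maintains a partition of the users into groups.

Let $\nu$ be the design of Lemma 1 for $\mathcal X$, with matrix $A$. To *probe* user $i$, draw $x'\sim\nu$, put it first in a list completed by a fixed rule, and record the indicator $y$ of a click on it. For every item $x$, the variable $x^TA^+x'y$ has mean $x^T\theta_i$, second moment at most $d$ and absolute value at most $d$. An *estimate* is an average of these variables over several probes. Put $g=\gamma/(2m^{3/2})$.

**Algorithm 1. Panel splitting**

*Input:* a sequence of stages. Each has a scale $\rho\in(0,1]$, a mode (long or short) and a panel size $w$, with $w=u$ or $C\ell/\rho\le w<u$.

*Init:* all users form one group.

For each stage, repeat the following $m$ times.

1. Put each user in the panel $P$ independently with probability $w/u$.
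2. Probe each member of $P$ exactly $n$ times. In long mode, $n=\lceil Cd\ell/\gamma^2\rceil$. In short mode, $n=2Jn_0$, where $J=\lceil C\ell\rceil$ and $n_0=\lceil Cd/(\rho\gamma^2\sqrt w)\rceil$.
3. For each group $G$, choose an item $x_G$ as follows (arbitrarily if $P\cap G$ is empty).
   - *Long mode.* Maximize the range of the users' estimates over $P\cap G$.
   - *Short mode.* Divide each user's probes into $J$ pairs of batches of size $n_0$. For an item $x$, each pair gives two vectors $a,b$ of estimates indexed by $P\cap G$. Let $\Pi$ be the projection that subtracts the coordinate average. Maximize the median of the $J$ values $a^T\Pi b$.
4. Show $x_G$ in first position to each user of $G$ exactly $\lceil C\ell/g^2\rceil$ times. Sort these users by their click frequency on $x_G$, and cut $G$ wherever consecutive frequencies differ by at least $g/2$.

Every other round is a *service round*, in which the list is chosen by the learner of Lemma 6 attached to the user's group. A newly formed group gets a fresh learner.

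Steps 2 and 4 run in *sweeps*. A sweep ends when every user has appeared in it, and a user's observation for the sweep is taken at the user's first appearance. In Step 4, and in Step 2 when $w=u$, later appearances receive lists by the same rule and their feedback is discarded. The algorithm stops at time $T$ even if a stage is unfinished.

**Theorem 1.** *Let $K\ge1$, $m\ge2$, $0<\gamma\le1/(8K)$, $d\ge4$, $T\ge\max(u,d)$ and $L\ge33K^2T$. Under Assumptions 1 and 2,*

$$R_{\rm pool}=\tilde\Theta\Big(u+\sqrt{dT}+\min\{T,\;u^{1/4}\sqrt{dT},\;ud\}\Big),\tag{1}$$

$$R_{\rm rand}=\tilde\Theta\Big(u+\sqrt{dT}+\min\{T,\;(ud^2T)^{1/3},\;u^{2/3}d\}\Big).\tag{2}$$

*There are absolute constants $c',C'>0$ with the following properties. If $T/u\le c'd/\ell^3$, then $R_{\rm sel}$ has the order in (2). If $T/u\ge C'm^4d\ell/\gamma^2$, then*

$$R_{\rm sel}=\tilde\Theta\big(u+\sqrt{dT}\big).\tag{3}$$

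*The lower bounds use at most two clusters, at Euclidean distance at least $1/2$.*

## 4 Regret Analysis

### 4.1 Proof Outline

Part 1 proves the lower bounds. We hide a minority of mass $\rho$ whose favorite items are suboptimal for everyone else. A learner that explores for more than $\rho T$ rounds loses order $\rho T$ on a homogeneous population. A learner that explores less, and at most $n\ll d$ times per user, collects information of order $\rho^3nT/d^2$, up to logarithms. If this is small, it misses the minority and again loses order $\rho T$. The horizon limits $n$ to about $T/u$, which gives (2). Pooling limits $n$ to about $\rho T/u$, which gives (1).

Part 2 proves the upper bounds. A stage at scale $\rho$ separates all clusters of mass at least $\rho$ from one another. We bound its cost and choose the stages for each of the three settings.

### 4.2 Proof of Part 1

**Definition 1.** *Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. For $k\in[K]$, unit vectors $z,v\in\mathbb R^{d-2}$ and $|a|\le1$, define*

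$$s_k=\Big(\frac1{2K},\,0,\,\frac k{2K}\Big),\qquad x_{z,k}=\Big(\frac3{8K},\,\frac z{4K},\,\frac k{2K}\Big),\qquad \theta(a,v)=\Big(\frac12,\,\frac{av}2,\,0\Big).$$

*We call the $s_k$ safe items and the $x_{z,k}$ $z$-items. Put $\theta^0=(1/2,0,0)$.*

These vectors satisfy Assumption 1, and

$$s_k^T\theta(a,v)=\frac4{16K},\qquad x_{z,k}^T\theta(a,v)=\frac{3+2a\,z^Tv}{16K}.$$

The click probabilities in any list sum to at most $5/16$. Replacing an item by one whose probability is larger by $\delta$ therefore raises the reward by at least $\delta/2$. We call this the *replacement bound*. The inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for the Bernoulli divergence gives

$$\mathrm{kl}\Big(\frac3{16K},\frac{3+2h}{16K}\Big)\le\frac{h^2}K\qquad(|h|\le1).\tag{4}$$

**The term $u$.** Use only the $z$-items for two orthogonal directions. Give each user the vector $\theta(1,v)$, with $v$ drawn independently and uniformly from these two directions. The separation is $1/(8K)$. A user's first list is independent of that user's $v$, so its expected regret is at least $1/32$. In both arrival models at least $u/2$ users appear in expectation. Hence the regret is $\Omega(u)$.

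**The term $\sqrt{dT}$.** We adapt the argument of [1]. Use only the $z$-items for $d'=d-2$ orthonormal directions. Let $N_v$ be the total number of $v$-items displayed, divided by $K$. When all users have vector $\theta^0$, some direction $v$ has $\mathbb EN_v\le T/d'\le T/2$.

Change all users to $\theta(a,v)$ with $a=\frac14\sqrt{d'/T}$. By (4), the divergence between the two histories is at most $a^2T/d'=1/16$. By Pinsker's inequality, $\mathbb EN_v\le3T/4$ after the change. The replacement bound gives regret at least $aT/64=\Omega(\sqrt{dT})$ in both arrival models.

**The remaining terms.** Let $c_0,C_0$ be the constants of Lemma 3 and put $D=c_0d/\ell^2$. The minima in (1) and (2) are at most $ud$. This is at most $u$ times a power of $\ell$, up to a constant, if $D<3\ell$. It is $O(\sqrt{dT})$ if $u$ is bounded. We may therefore assume that $D\ge3\ell$ and that $u$ exceeds a large absolute constant.

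Put $\mu^2=8\ell/d$, so that $\mu\le1/2$ for small $c_0$. There is a set $\mathcal V$ of $32KT$ unit vectors in $\mathbb R^{d-2}$ with $|z^Tv|\le\mu$ for all distinct $z,v\in\mathcal V$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-(d-2)\mu^2/2}\le2/L^2$, and there are fewer than $L^2/2$ pairs.

**Definition 2.** *The hard catalog consists of the safe items and the $z$-items for $z\in\mathcal V$. It has at most $33K^2T\le L$ items. Let $\mathbb P_0$ be the law of the interaction when every user has vector $\theta^0$. Let $e_t$ be the fraction of items in $X_t$ that are not safe. For $H\le T$, put*

$$E=\sum_{t\le H}e_t,\qquad E_i=\sum_{t\le H}e_t\,\mathbb I\{i_t=i\}.$$

Lemma 3 gives regret $\Omega(\rho H)$ whenever $u\le H\le T$ (with $H=T$ under selection),

$$\ell\le n\le D,\qquad C_0/u\le\rho\le1/4,\qquad\rho^3nH\le D^2,\tag{5}$$

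and

$$\mathbb P_0\big(E\le\rho H\text{ and }\max_iE_i>n\big)\le5/8.\tag{6}$$

*All algorithms, random arrivals.* Take

$$H=\min\{T,\lfloor uD/(3\ell)\rfloor\},\qquad n=3\ell H/u,\qquad\rho=\min\{1/4,\,(D^2/(nH))^{1/3}\}.$$

Then $H\ge u$ and $\ell\le n\le D$. Also $nH\le uD^2$, so $\rho\ge\min\{1/4,u^{-1/3}\}$ and (5) holds. By Lemma 4 with all weights equal to one, with probability at least $7/8$ no user appears more than $2H/u+\ell\le n$ times. This gives (6). Finally,

$$\rho H=\min\{H/4,\,(uD^2H/(3\ell))^{1/3}\}=\tilde\Omega\big(\min\{T,(ud^2T)^{1/3},u^{2/3}d\}\big).$$

*Selection with a small quota.* If $T/u\le D/(3\ell)$, the preceding choice has $H=T$. The quota gives $E_i\le T/u\le n$ surely, so the same bound holds. We may take $c'=c_0/3$.

*Pooling algorithms.* Take

$$H=\min\{T,\lfloor u^{3/2}D\rfloor\},\qquad b=\tfrac14\min\{H,\,u^{1/4}\sqrt{DH}\},\qquad\rho=b/H,\qquad n=3b/u.$$

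Here $H\ge u$ and $b=\tilde\Omega(\min\{T,u^{1/4}\sqrt{dT},ud\})$. If $b\le u\ell$, the bound $\Omega(u)$ already suffices. Otherwise $n\ge2b/u+\ell$. Moreover,

$$n\le\tfrac34D,\qquad\tfrac14u^{-1/2}\le\rho\le\tfrac14,\qquad\rho^3nH=\frac{3b^4}{uH^2}\le D^2,$$

so (5) holds.

Apply Lemma 4 with weights $e_t\,\mathbb I\{\text{round }t\text{ is pooled}\}$. Outside an event of $\mathbb P_0$-probability at most $1/2+1/8$, all rounds are pooled and $E_i\le2E/u+\ell$ for every $i$. This gives (6), so the regret is $\Omega(b)$. All lower bounds of Theorem 1 follow.

### 4.3 Proof of Part 2

Consider the event that the conclusions of Lemma 5 hold in every repetition and that every sweep lasts at most $Cu\ell$ rounds. There are at most $T\le L$ repetitions and sweeps. A sweep is longer with probability at most $u(1-1/u)^{\lfloor Cu\ell\rfloor}$. The event therefore has probability at least $1-L^{-2}$, and its complement contributes $O(1)$ to each expected count below.

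On this event no cluster is ever cut, so there are at most $m-1$ cuts in total and at most $2m$ groups are ever formed. In each group fix a cluster with the most members, and call the other members of the group *stray*.

A completed stage has $m$ repetitions, so one of them makes no cut. By Lemma 5, no group then contains two clusters of size at least $\rho u$. Later cuts preserve this property. Hence at most $m\rho u$ users are stray after a stage at scale $\rho$.

Use the scales $\rho=1/2,1/4,\dots$, ending at the first one that is at most a target $\rho_*\ge1/T$. There are $O(\ell)$ stages. During the stage at scale $\rho$, the stray fraction is at most $2m\rho$. The stage lasts $\tilde O(un)$ rounds, of which $\tilde O(wn+u)$ are not service rounds. Under random arrivals, the conditional probability of serving a stray user equals the current stray fraction. Charging one unit for each non-service round and applying Lemma 6 gives

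$$R(T)=\tilde O\Big(u+\sqrt{dT}+\rho_*T+\sum_{\text{stages}}(w+\rho u)\,n\Big).\tag{7}$$

If a value of $\rho_*$ chosen below exceeds $1/2$, the claimed bound has order $T$ and is trivial.

*Pooling.* Take $w=u$ in every stage, and use the mode with the smaller $n$. In every round the list then depends on the user only through the group. On a one-cluster instance no cut occurs with probability at least $1-L^{-2}$, so this is a pooling algorithm. A stage contributes

$$\tilde O\big(u+d\min\{u,\sqrt u/\rho\}\big)$$

to (7). The choice $\rho_*=u^{1/4}\sqrt{d/T}$ gives an extra cost of $\tilde O(u^{1/4}\sqrt{dT})$, and the choice $\rho_*=1/T$ gives $\tilde O(ud)$. The better choice, together with $R(T)\le T$, proves (1).

*Random arrivals.* For $\rho\ge u^{-1/3}/2$, use short mode with $w=\min\{u,4C\ell\rho u\}$. This size is admissible because $4\rho^2u\ge1$. We have $n=\tilde O(1+d/(\rho^{3/2}\sqrt u))$, so the stage contributes

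$$\tilde O\big(u+d\sqrt{u/\rho}\big).\tag{8}$$

For smaller $\rho$, use long mode with $w=\min\{u,C\ell/\rho\}$. The stage contributes

$$\tilde O\big(d/\rho+\rho ud\big).\tag{9}$$

If $T\le ud$, take $\rho_*=(d\sqrt u/T)^{2/3}\ge u^{-1/3}$. All stages are short, and

$$d\sqrt{u/\rho_*}=\rho_*T=(ud^2T)^{1/3}.$$

If $T>ud$, take $\rho_*=\sqrt{d/T}$. Then (8) is $\tilde O(u+u^{2/3}d)$ and (9) is $\tilde O(\sqrt{dT}+u^{2/3}d)$. Since $(ud^2T)^{1/3}\le u^{2/3}d$ exactly when $T\le ud$, this proves (2).

*Selection.* Serving the users cyclically respects the quota and makes every sweep last $u$ rounds. The partition changes only between sweeps, so (7) and the upper bound in (2) still hold.

Now suppose $T/u\ge C'm^4d\ell/\gamma^2$. Run a single long stage with $\rho=\sqrt{d/T}$ and $w=\min\{u,C\ell/\rho\}$, selecting only panel members during Step 2. The stage serves each user at most $m(\lceil Cd\ell/\gamma^2\rceil+\lceil C\ell/g^2\rceil)\le T/u$ times, and it lasts $\tilde O(d/\rho+u)$ rounds. Then complete the quotas with service rounds in any fixed order. At most $m\rho u$ users are stray, and they receive at most $m\rho T$ rounds. Lemma 6 gives regret $\tilde O(u+\sqrt{dT})$. This proves (3) and completes the proof of Theorem 1. ∎

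### 4.4 Technical Lemmas

**Lemma 1 (Optimal design [8]).** *For a finite set $\mathcal S\subset\mathbb R^d$ there is a distribution $\nu$ on $\mathcal S$ such that $A=\mathbb E_\nu[xx^T]$ has range $\operatorname{span}\mathcal S$ and $x^TA^+x\le d$ for all $x\in\mathcal S$.*

**Lemma 2 (Freedman's inequality [5]).** *Let $M$ be a martingale started at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $V$. Then*

$$\mathbb P\big(\sup_t|M_t|\ge s\big)\le2\exp\Big(-\frac{s^2}{2(V+bs/3)}\Big).$$

**Lemma 3 (Hidden minority).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $u\le H\le T$, with $H=T$ under selection. If (5) holds and an algorithm satisfies (6) on the hard catalog, then its regret is at least $\rho H/4096$ on some instance with at most two clusters and separation $1/(8K)$.*

*Proof.* Under $\mathbb P_0$, round $t$ has regret at least $e_t/32$ by the replacement bound. If $\mathbb P_0(E>\rho H)\ge1/8$, the homogeneous instance proves the claim. Otherwise (6) gives

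$$\mathbb P_0\big(E\le\rho H,\ \max_iE_i\le n\big)\ge1/4.\tag{10}$$

At most $KT$ of the $32KT$ directions are ever displayed. Fix $v\in\mathcal V$ such that, under $\mathbb P_0$, a $v$-item is displayed with probability at most $1/32$.

Define a mixture $\mathbb P_1$ by giving user $i$ the vector $\theta(a_i,v)$, where independently

$$a_i=1-\rho\ \text{ with probability }\rho,\qquad a_i=-\rho\ \text{ otherwise}.$$

Thus $\mathbb Ea_i=0$. Users of the first kind form the minority. The two user vectors are at distance $1/2$, and their click probabilities on a $v$-item differ by $1/(8K)$.

*Likelihood ratios.* Reveal the examined items of each round one at a time. Safe items have the same law under both measures. Put $p=3/(16K)$, and consider an examined $z$-item with $z\ne v$ and outcome $y\in\{0,1\}$. Its likelihood ratio between $\theta(a,v)$ and $\theta^0$ is $1+a\xi$, where

$$\xi=\frac{z^Tv}{8K}\cdot\frac{y-p}{p(1-p)}.$$

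We have $|\xi|\le\mu\le1/2$. Under $\mathbb P_0$ and given the past, $\xi$ has mean zero and second moment at most $\mu^2/K$.

Let $Z_i$ be the running sum of $\ln\frac{1+(1-\rho)\xi}{1-\rho\xi}$ over the observations of user $i$. Given $(a_i)$, the likelihood of a history is a product of one factor for each user and of factors, coming from the arrivals and the algorithm, that do not involve $(a_i)$. So until a $v$-item is examined, the posterior mean $\bar a_i$ of $a_i$ under $\mathbb P_1$ satisfies

$$|\bar a_i|=\frac{\rho(1-\rho)\,|e^{Z_i}-1|}{\rho e^{Z_i}+1-\rho}\le\rho\,|e^{Z_i}-1|.\tag{11}$$

*Stopping.* Put $\zeta=C\mu\sqrt{n\ell}$. Since $n\le D$, we have $\zeta^2\le8C^2c_0\le1$ for small $c_0$. Stop the interaction before the feedback of a round if its list contains a $v$-item, or takes the running value of $E$ above $\rho H$, or takes the running value of some $E_i$ above $n$. Also stop immediately after any observation that makes $|Z_i|>\zeta$. Let $F$ be the event that $H$ rounds pass without a stop.

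Before the stop, user $i$ examines at most $Kn$ items that are not safe. Each increment of $Z_i$ differs from $\xi$ by at most $\xi^2$, because $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. Under $\mathbb P_0$, the drift of $Z_i$ is therefore at most $n\mu^2\le\zeta/2$ in absolute value. Its martingale part has increments at most $4\mu$ and total conditional variance at most $4n\mu^2$.

Since $n\ge\ell$, Lemma 2 shows that $|Z_i|$ exceeds $\zeta$ with probability at most $2L^{-3}$. A union bound over users, (10) and the choice of $v$ give

$$\mathbb P_0(F)\ge\tfrac14-\tfrac1{32}-\tfrac1{32}=\tfrac3{16}.$$

*Change of measure.* Before every observation in the stopped history, (11) gives $|\bar a_i|\le2\rho\zeta$. Under $\mathbb P_1$, the conditional click probability of a $z$-item is $(3+2\bar a_i\,z^Tv)/(16K)$. At most $K\rho H$ such items are examined. By the chain rule and (4), the stopped histories satisfy

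$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le K\rho H\cdot\frac{(2\rho\zeta\mu)^2}K=\frac{256C^2\rho^3nH\ell^3}{d^2}\le256C^2c_0^2.$$

For small $c_0$, Pinsker's inequality gives $\mathbb P_1(F)\ge1/8$.

*Regret.* We have $\rho H\ge\rho u\ge C_0$. By Chernoff bounds, with probability at least $15/16$ the minority has at least $\rho u/2$ users and receives at least $\rho H/4$ of the first $H$ rounds. Under selection, the second statement follows from the first and the quota. This event and $F$ hold together with probability at least $1/16$.

On $F$, every item shown to a minority user in the first $H$ rounds has click probability at most $4/(16K)$. Each of the $K$ $v$-items has probability at least $4.5/(16K)$ for that user. Every such round therefore has regret at least $1/64$. The expected regret under the mixture is at least $\rho H/4096$, and some realization of $(a_i)$ attains this value. ∎

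**Lemma 4 (Load of a user).** *Under random arrivals, let $h_t\in[0,1]$ be determined by the end of round $t$ and be conditionally independent of $i_t$ given the earlier rounds. With probability at least $7/8$, every user $i$ satisfies*

$$\sum_{t\le H}h_t\,\mathbb I\{i_t=i\}\le\frac2u\sum_{t\le H}h_t+\ell.$$

*Proof.* For $h\in[0,1]$ we have $1+(e^h-1)/u\le e^{2h/u}$. Hence $\exp\sum_th_t(\mathbb I\{i_t=i\}-2/u)$ is a supermartingale. By Markov's inequality, the bound fails for a given user with probability at most $1/L$. Finally, $u/L\le1/8$. ∎

**Lemma 5 (One repetition).** *Suppose that every group is a union of clusters at the start of a repetition at scale $\rho$. With conditional probability at least $1-L^{-4}$, the panel has at most $2w$ users, no cluster is cut, and every group containing two clusters of size at least $\rho u$ is cut.*

*Proof.* Each concentration bound below fails with probability at most $L^{-10}$ for large $C$. We take union bounds over users, groups and items, each of which number at most $L$.

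By Chernoff bounds, $|P|\le2w$ and every cluster of size at least $\rho u$ has at least $\rho w/2$ panel members. Both statements are immediate if $w=u$.

Fix a group $G$ containing two such clusters. Let $W(x)$ be the range of $x^T\theta_i$ over $i\in P\cap G$. We claim that

$$W(x_G)\ge\gamma/(2\sqrt m).\tag{12}$$

In long mode, Bernstein's inequality puts all estimates within $\gamma/8$ of their means. Assumption 2 gives $\max_xW(x)\ge\gamma$. Hence $W(x_G)\ge\gamma/2$.

In short mode, put $p(x)=(x^T\theta_i)_{i\in P\cap G}$, $Q(x)=\|\Pi p(x)\|_2^2$ and $Q^*=\max_xQ(x)$. Let $w_2\ge\rho w/2$ be the second largest number of members that a cluster has in $P\cap G$. Take an item separating the two best represented clusters, and form $w_2$ disjoint pairs with one user from each. Every pair contributes at least $\gamma^2/2$ to $Q$, so

$$Q^*\ge w_2\gamma^2/2\ge\rho w\gamma^2/4.$$

Measuring deviations from the value of the best represented cluster gives $Q(x)\le mw_2W(x)^2$ for every $x$.

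Write $a=p(x)+\alpha$ and $b=p(x)+\beta$. The coordinates of $\alpha$ and $\beta$ are independent and centered, with variances at most $\sigma^2=d/n_0\le4Q^*/(C\sqrt w)$. The three terms in

$$a^T\Pi b-Q(x)=\alpha^T\Pi p(x)+p(x)^T\Pi\beta+\alpha^T\Pi\beta$$

are centered and uncorrelated. Since $\|\Pi\|_F^2\le2w$ and $w\ge1$,

$$\operatorname{Var}(a^T\Pi b)\le2\sigma^2Q^*+2w\sigma^4\le(Q^*)^2/64.$$

By Chebyshev's inequality, each of the $J$ independent values is within $Q^*/4$ of $Q(x)$ with probability at least $3/4$. Hoeffding's inequality then puts their median within $Q^*/4$ of $Q(x)$ for all items. Thus $Q(x_G)\ge Q^*/2\ge w_2\gamma^2/4$, which proves (12).

In Step 4, Hoeffding's inequality puts every click frequency at distance less than $g/4$ from its mean. Two users of one cluster then differ by less than $g/2$, so no cut separates them, in any group. In $G$, the item $x_G$ has at most $m$ distinct click probabilities. By (12), two consecutive ones differ by at least $g$. The frequencies on the two sides of this gap differ by more than $g/2$, so $G$ is cut. ∎

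**Lemma 6 (Service rounds).** *There is a learner, which ignores the identity of the current user, with the following property. Attach a fresh copy to each group. Let $N_{\rm gr}$ be the number of groups ever formed and $N_{\rm st}$ the number of service rounds given to stray users. The expected regret of all service rounds is at most*

$$2K\big(K\ell\,\mathbb EN_{\rm gr}+1\big)\sqrt{dT}+(K+1)\,\mathbb EN_{\rm st}.$$

*Proof.* We use exponential weights for linear bandits, as in [3]. The actions are the at most $L^K$ sets $X$ of $K$ items, with features $\phi(X)=\frac1K\sum_{x\in X}x$. A chosen set is displayed in uniformly random order. The indicator $y_t$ of a click in first position then has conditional mean $\phi(X_t)^T\theta_{i_t}$.

Put $\eta=1/(2\sqrt{dT})$, so that $\eta d\le1/2$. Let $\nu'$ be the design of Lemma 1 for these features. Draw $X_t$ from $(1-\eta d)q_t+\eta d\,\nu'$, and let $M_t$ be the second moment matrix of the features under this distribution. Here

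$$q_t(X)\propto\exp\Big(\eta\sum_{s<t}\hat r_s(X)\Big),\qquad\hat r_t(X)=\phi(X)^TM_t^+\phi(X_t)\,y_t,$$

and sums run over the rounds of this copy.

Given the past and $i_t$, the estimate $\hat r_t(X)$ is unbiased for $\phi(X)^T\theta_{i_t}$. The design gives $|\eta\hat r_t|\le1$. Since $q_t$ is at most twice the sampling distribution,

$$\mathbb E\langle q_t,\hat r_t^2\rangle\le2\,\mathbb E[\phi(X_t)^TM_t^+\phi(X_t)]\le2d.$$

Applying $e^x\le1+x+x^2$ for $x\le1$ to the sum of the weights gives, on every path and for every $X$,

$$\sum_t\big(\hat r_t(X)-\langle q_t,\hat r_t\rangle\big)\le\frac{K\ell}\eta+\eta\sum_t\langle q_t,\hat r_t^2\rangle.$$

For each group, apply this with an optimal set for its non-stray users. That set is determined when the group is formed; denote it by $X_t^\circ$ in round $t$. Sum over the groups, take expectations and add $\eta d$ per round for the mixing with $\nu'$. This gives

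$$\mathbb E\sum_{\text{service }t}K\big(\phi(X_t^\circ)-\phi(X_t)\big)^T\theta_{i_t}\le K\Big(\frac{K\ell}\eta\,\mathbb EN_{\rm gr}+3\eta dT\Big).$$

For a non-stray user, the summand bounds the regret of the round. Indeed, each item of $X_t\setminus X_t^\circ$ can be replaced by an item of $X_t^\circ\setminus X_t$ that is at least as attractive, and the reward is 1-Lipschitz in each click probability. For a stray user, the summand is at least $-K$ and the regret is at most one. The claim follows. ∎

## 5 Example

We compare the three settings by evaluating Theorem 1. Fix $m$, $K$ and $\gamma$, take $u=d^2$ and $L=33K^2T$, and let $d$ grow. The minimax regrets, up to logarithms, are as follows.

| Rounds per user $T/u$ | Pooling | Random arrivals | Selection |
|---|---|---|---|
| $\lfloor d/\ln^4d\rfloor$ | $d^{5/2}$ | $d^{7/3}$ | $d^{7/3}$ |
| $\lceil d\ln^2d\rceil$ | $d^{5/2}$ | $d^{7/3}$ | $d^2$ |

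In both rows the expression $d(u+\sqrt{mKT})$ has order $d^3$, which is the order of $T$ up to logarithms. The second row separates all three settings. The last column decreases as the horizon grows, because a larger quota lets the learner finish studying a few users before it serves the rest.

For pooling algorithms, the term $ud$ is attained at $T=\lceil u^{3/2}d\rceil$. At this horizon $d\sqrt T$ has order $ud\,(d^2/u)^{1/4}$. Hence, if $u\ge d^{2+\epsilon}$ for a fixed $\epsilon>0$, no pooling algorithm has a guarantee of the form $\tilde O(B+d\sqrt{mKT})$ with $B$ polynomially smaller than $ud$.

Without the pooling restriction, (2) and the inequality $(ud^2T)^{1/3}\le u+d\sqrt T$ give regret $\tilde O(u+d\sqrt T)$ on catalogs of polynomial size. This removes the factor $d$ from the user term.

## 6 Conclusion

For finite catalogs and fixed $m$, $K$ and separation, we determined the cost of finding the clusters up to logarithmic factors. At long horizons the additive term is $ud$ for pooling algorithms, $u+u^{2/3}d$ for all algorithms under random arrivals, and $u$ when the learner selects the users.

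Our upper bounds are not optimized in $m$, $K$ or $\gamma$, and they are not tight for catalogs of exponential size. Under selection, we locate the drop in regret only within a polylogarithmic window around $T/u=d$. It is also open whether a Thompson sampling algorithm with user panels attains these rates.
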